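# The Cost of a Few Deviating Voters for Strong Justified Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Justified Representation (SJR) score measures how many cohesive groups of voters share a representative in a committee. Chingoma, Grossi, Lindeboom and Maly (2026) showed that it can be maximized in polynomial time on the Candidate Interval (CI) and Voter Interval (VI) domains. They also showed that a given set of $d$ *candidates* violating CI costs only a factor $2^d$. We determine how far these results extend when a given set of $d$ *voters* violates the restriction. On the CI domain, we give an algorithm with running time $2^{O(2^d/d^{1/4})}\,\mathrm{poly}(n,m)$ for $n$ voters and $m$ candidates. Under the Exponential Time Hypothesis, the exponent $2^d/d^{1/4}$ is optimal up to a constant factor. On the VI domain, the problem is W[2]-hard in $d$. It can be solved in time $(n+m)^{2^d+O(1)}$ for fixed $d$. Under the Strong Exponential Time Hypothesis, this exponent cannot be lowered to $2^d-1.76^d$ for any sufficiently large $d$.

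## 1 Introduction

A summary of a deliberation should give many different groups of participants a statement that they can jointly endorse. Finding the best such summary is hard in general, but it becomes easy when opinions lie along a single axis. In practice, an axis rarely fits every participant. The usefulness of algorithms for structured preferences therefore depends on the price of each exception.

We study this price for the SJR-score in approval-based committee voting. One might expect each deviating voter to multiply the running time by a constant, since it seems enough to remember whether she is represented. SJR, however, asks that a group be represented by *one* candidate. An algorithm must then keep track of which *sets* of deviating voters share a representative, and of where on the axis that representative lies.

**Nearly structured elections: state of the art.** Strong and Semi-Strong JR (SSJR) are due to Aziz et al. (2017), and the CI and VI domains to Elkind and Lackner (2015). Chingoma et al. (2026) introduced the (S)SJR-scores and proved that maximizing them is NP-hard. They gave polynomial-time algorithms for CI and VI (their Theorem 23). For SJR, they also gave a $2^d\,\mathrm{poly}(n,m)$ algorithm for elections that become CI after deleting $d$ given candidates (their Theorem 24). They do not consider deleting voters, and we know of no earlier result for that parameter.

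Deviating voters were studied for other problems by Faliszewski, Hemaspaandra and Hemaspaandra (2014), under the name *mavericks*. For the Chamberlin-Courant rule, Misra, Sonar and Vaidyanathan (2017) studied both kinds of deletion. Sornat, Vassilevska Williams and Xu (2022) showed that, for this rule, the factor $2^d$ for candidate deletion is optimal under the Strong Exponential Time Hypothesis (SETH). Outside voting, Foucaud et al. (2024) used antichains of sets to prove doubly exponential lower bounds under the Exponential Time Hypothesis (ETH).

### Our contribution

First, we show that under ETH, the candidate-deletion algorithm has no singly exponential analogue for voter deletion. With $d$ given deviating voters on the CI domain, the optimal dependence on $d$ is $2^{\Theta(2^d/d^{1/4})}$. This exceeds the number of antichains of subsets of the deviating voters, which is $2^{\Theta(2^d/\sqrt d)}$. It is smaller than the number of all families of such subsets, which is $2^{2^d}$.

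Second, we separate the two interval domains. On the VI domain the problem is not fixed-parameter tractable unless FPT = W[2]. Under SETH, the best exponent of a polynomial-time algorithm for fixed $d$ is $(1+o(1))2^d$. Asymptotically, each further deviating voter squares the running time.

Third, two short results put these bounds in context. The factor $2^d$ for candidate deletion is optimal under SETH. On the CI domain, deviating voters cost only a factor $3^d$ for SSJR. Table 1 summarizes the results for SJR.

| Given exceptions | Algorithm | Lower bound |
|---|---|---|
| $d$ candidates, CI | $2^d\,\mathrm{poly}$ (Chingoma et al. 2026) | no $(2-\varepsilon)^d\,\mathrm{poly}$ (SETH) |
| $d$ voters, CI | $2^{O(2^d/d^{1/4})}\,\mathrm{poly}$ | no $2^{o(2^d/d^{1/4})}\,\mathrm{poly}$ (ETH) |
| $d$ voters, VI | $(m+1)^{2^d}2^{O(d)}\,\mathrm{poly}$ | W[2]-hard; no $O((n+m)^{2^d-1.76^d})$ for large fixed $d$ (SETH) |

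*Table 1: The complexity of SJR maximization. Here poly is a polynomial in $n$ and $m$ that does not depend on $d$.*

## 2 Preliminaries

An instance has a set $N$ of $n$ voters, a set $C$ of $m$ candidates, and a committee size $k\le m$. We write $N_c$ for the set of voters who approve $c$. Candidate $c$ is *cohesive* if $|N_c|\ge n/k$. Candidate $w$ *covers* $c$ if $N_c\subseteq N_w$. A set of candidates covers $c$ if one of its members does.

**Definition 1 (SJR maximization; Chingoma et al. 2026).** For $W\subseteq C$, let $s(W)$ be the number of cohesive candidates covered by $W$. The task is to maximize $s(W)$ subject to $|W|=k$.

The SJR-score is $s(W)$ divided by the number of cohesive candidates. Since $s$ is monotone, we may equally require $|W|\le k$. SSJR maximization instead counts the cohesive $c$ with $N_c\subseteq\bigcup_{w\in W}N_w$.

A profile is CI if the candidates can be ordered so that each ballot is an interval. It is VI if the voters can be ordered so that each $N_c$ is an interval. Such orders can be found in polynomial time (Elkind and Lackner 2015).

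**Definition 2 (Voter-deletion set).** A set $D\subseteq N$ is a *voter-deletion set* for CI (or VI) if the ballots of $N\setminus D$ form a CI (or VI) profile. Voters in $D$ are *deviating*, and the others are *regular*.

Throughout, $D$ is part of the input and $d=|D|\ge1$. Cohesiveness and scores refer to all $n$ voters. The *type* of $c$ is $T(c)=N_c\cap D$, and its *base* is $B(c)=N_c\setminus D$. Thus $w$ covers $c$ exactly when $T(c)\subseteq T(w)$ and $B(c)\subseteq B(w)$.

Our reductions use the following padding, as do those of Chingoma et al. (2026).

**Observation 3.** *If $k\ge2$, adding $n$ voters who approve every candidate makes all candidates cohesive and leaves the covering relation unchanged.*

ETH implies that 3-SAT with $\nu$ clauses cannot be solved in time $2^{o(\nu)}$ (Impagliazzo, Paturi and Zane 2001). SETH states that there is no $\theta<1$ such that, for every fixed clause width, SAT with $\nu$ variables can be solved in time $O(2^{\theta\nu})$. All proofs are in the appendices.

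## 3 Deviating voters on the CI domain

We begin with the lower bound.

**Theorem 4.** *Under ETH, SJR maximization with a given voter-deletion set of size $d$ for CI cannot be solved in time $2^{o(2^d/d^{1/4})}\,\mathrm{poly}(n,m)$.*

Distinct types of equal size do not contain one another, so they can carry independent bits. This is the antichain idea used by Foucaud et al. (2024), and it supplies about $2^d/\sqrt d$ bits. To go further, we use the fact that about $\sqrt d$ different sizes each offer this many types.

Larger types can cover smaller ones, so the order in which they are used matters. We arrange them in a $d^{1/4}\times d^{1/4}$ grid and wind the grid around the middle of the axis. Each cell then interacts only with its neighbors. This encodes a grid tiling problem in the style of Marx (2007), with about $d^{1/4}\cdot2^d/\sqrt d$ bits.

Although the fourth root comes from a specific construction, no reduction can do better, unless ETH fails.

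**Theorem 5.** *SJR maximization with a given voter-deletion set of size $d$ for CI can be solved in time $2^{O(2^d/d^{1/4})}\,\mathrm{poly}(n,m)$.*

The proof shows that containment between bases is generated by a planar graph, which we cut in two ways. Cutting along a path of length $g$ costs $O(g2^d/\sqrt d)$ bits. Wherever the graph is much deeper than $g$, we find $g$ nested cuts, and one of them involves at most $2^d/g$ new types. Taking $g\approx d^{1/4}$ balances the two costs.

The choice among nested cuts is in the spirit of Baker (1994). Keeping only a few partial solutions for each cut follows the idea of representative sets (see Bodlaender et al. 2015).

## 4 Deviating voters on the VI domain

Without deviating voters, both interval domains admit polynomial-time algorithms. Theorem 5, however, has no counterpart for VI unless FPT = W[2].

**Theorem 6.** *Consider SJR maximization with a given voter-deletion set of size $d$ for VI.*

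1. *The decision version is W[2]-hard with respect to $d$.*
2. *Under SETH, for every sufficiently large fixed $d$, the problem cannot be solved in time $O((n+m)^{2^d-1.76^d})$.*

In the reduction, almost every type stores a number, given by the position of the latest committee member of that type. Reading the number stored in $T$ erases those stored in subsets of $T$. We therefore move these numbers to a small reserve of types first, and restore them afterwards.

The grouping of Boolean variables follows Pătraşcu and Williams (2010). Passing an assignment along a line while checking one clause at a time follows Lokshtanov, Marx and Saurabh (2018).

A direct dynamic program matches the leading term of the exponent.

**Proposition 7.** *SJR maximization with a given voter-deletion set of size $d$ for VI can be solved in time $(m+1)^{2^d}2^{O(d)}\,\mathrm{poly}(n,m)$.*

## 5 Deviating candidates and SSJR

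The argument of Sornat, Vassilevska Williams and Xu (2022) for Chamberlin-Courant adapts to the candidate-deletion algorithm of Chingoma et al. (2026).

**Proposition 8.** *Under SETH, for no $\varepsilon\in(0,1)$ can SJR maximization be solved in time $(2-\varepsilon)^d\,\mathrm{poly}(n,m)$, given $d$ candidates whose deletion leaves a CI profile.*

SSJR does not ask for a common representative. For this objective, it does suffice to remember which deviating voters are represented.

**Proposition 9.** *SSJR maximization with a given voter-deletion set of size $d$ for CI can be solved in time $3^d\,\mathrm{poly}(n,m)$.*

Chingoma et al. (2026) show, under complexity assumptions, that SSJR is harder to approximate than SJR on general profiles. For exact optimization with deviating voters on the CI domain, the order is reversed under ETH.

## 6 Conclusions

Under ETH and SETH, we have determined how the interval algorithms for SJR degrade when some given voters do not fit the axis. The cost is doubly exponential in their number. It is a multiplicative factor on the CI domain, and it enters the degree of the polynomial on the VI domain. Our lower bounds concern exact optimization and use large committees. It remains open whether $(1-\varepsilon)$-approximation admits a substantially milder dependence on $d$.

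## References

Aziz, H.; Brill, M.; Conitzer, V.; Elkind, E.; Freeman, R.; and Walsh, T. 2017. Justified Representation in Approval-Based Committee Voting. *Social Choice and Welfare*, 48(2).

Baker, B. S. 1994. Approximation Algorithms for NP-Complete Problems on Planar Graphs. *Journal of the ACM*, 41(1).

Bodlaender, H. L.; Cygan, M.; Kratsch, S.; and Nederlof, J. 2015. Deterministic Single Exponential Time Algorithms for Connectivity Problems Parameterized by Treewidth. *Information and Computation*, 243.

Chingoma, J.; Grossi, D.; Lindeboom, F.; and Maly, J. 2026. Diverse Representation in Approval-Based Committee Voting. arXiv:2609.29332.

Cygan, M.; Dell, H.; Lokshtanov, D.; Marx, D.; Nederlof, J.; Okamoto, Y.; Paturi, R.; Saurabh, S.; and Wahlström, M. 2016. On Problems as Hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3).

Elkind, E.; and Lackner, M. 2015. Structure in Dichotomous Preferences. In *IJCAI*.

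Eppstein, D. 1999. Subgraph Isomorphism in Planar Graphs and Related Problems. *Journal of Graph Algorithms and Applications*, 3(3).

Faliszewski, P.; Hemaspaandra, E.; and Hemaspaandra, L. A. 2014. The Complexity of Manipulative Attacks in Nearly Single-Peaked Electorates. *Artificial Intelligence*, 207.

Foucaud, F.; Galby, E.; Khazaliya, L.; Li, S.; Mc Inerney, F.; Sharma, R.; and Tale, P. 2024. Problems in NP Can Admit Double-Exponential Lower Bounds When Parameterized by Treewidth or Vertex Cover. In *ICALP*. arXiv:2307.08149.

Hansel, G. 1966. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris*, 262.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4).

Lokshtanov, D.; Marx, D.; and Saurabh, S. 2018. Known Algorithms on Graphs of Bounded Treewidth Are Probably Optimal. *ACM Transactions on Algorithms*, 14(2).

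Marx, D. 2007. On the Optimality of Planar and Geometric Approximation Schemes. In *FOCS*.

Misra, N.; Sonar, C.; and Vaidyanathan, P. R. 2017. On the Complexity of Chamberlin-Courant on Almost Structured Profiles. In *ADT*.

Pătraşcu, M.; and Williams, R. 2010. On the Possibility of Faster SAT Algorithms. In *SODA*.

Robertson, N.; and Seymour, P. D. 1984. Graph Minors. III. Planar Tree-Width. *Journal of Combinatorial Theory, Series B*, 36(1).

Sornat, K.; Vassilevska Williams, V.; and Xu, Y. 2022. Near-Tight Algorithms for the Chamberlin-Courant and Thiele Voting Rules. In *IJCAI*. arXiv:2212.14173.

## A Supplementary material to Section 3

### A.1 The lower bound

**Theorem 4.** *Under ETH, SJR maximization with a given voter-deletion set of size $d$ for CI cannot be solved in time $2^{o(2^d/d^{1/4})}\,\mathrm{poly}(n,m)$.*

*Proof.* Take a 3-CNF formula with $\nu$ clauses, where $\nu$ is large. Let $h$ be the least positive integer with $2^h/h^{1/4}\ge\gamma\nu$, for a sufficiently large constant $\gamma$. Put
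$$g=\lfloor h^{1/4}\rfloor,\qquad Q=3\lceil\nu/g\rceil+1,\qquad d=h+4.$$
Then $2^d/d^{1/4}=O(\nu)$ and $Q=o(\nu)$. By Stirling's formula, $\binom h{\lfloor h/2\rfloor+j}=\Omega(2^h/\sqrt h)$ uniformly for $1\le j\le\sqrt h$. Our choice of $\gamma$ therefore ensures
$$\binom h{\lfloor h/2\rfloor+j}\ge2Q\qquad(1\le j\le g^2).\tag{1}$$

**The grid.** Split the clauses into $g$ groups of at most $\lceil\nu/g\rceil$ clauses. For each group, encode the satisfying assignments to its variables as distinct $Q$-bit strings ending in $0$.

Consider the grid with cells $(r,b)\in[g]^2$, where $r$ is the row. A *state* of cell $(r,b)$ is a pair of such strings, one for group $r$ and one for group $b$, whose assignments agree on common variables. A state *shows* its first string on the horizontal edges at the cell, and its second string on the vertical edges.

The formula is satisfiable exactly when one can select a state in every cell so that both ends of each edge show the same string. Indeed, such a selection fixes one string for each row and each column. The diagonal identifies row $r$ with column $r$, and the other cells enforce pairwise consistency. We may assume that every cell has a state.

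Define a partial order on cells by
$$(r,b)\preceq(r',b')\iff r'\ge r+2,\ \text{ or }\ r'\in\{r,r+1\}\text{ and }b\le b'.$$
Every grid edge has a lower and an upper end in this order. The cells in odd rows form a chain, and so do the cells in even rows.

**Types.** Let edge $e$ have upper end $(r,b)$. Its *rank* is $(r-1)g+b$. Its *color* is $(\text{horizontal},\,b\bmod2)$ or $(\text{vertical},\,r\bmod2)$, according to its direction.

The deviating voters are one voter for each of the four colors, and $h$ further voters. Using (1), give $e$ distinct types $T(e,j,\beta)$ for $j\in[Q]$ and $\beta\in\{0,1\}$. Each consists of the voter for the color of $e$ and $\lfloor h/2\rfloor+\mathrm{rank}(e)$ of the further voters. These types have the following property.

> $(*)$ If $e'\ne e$ has an end that is $\preceq$ the upper end of $e$, then no type of $e'$ contains a type of $e$.

This is clear if the colors differ. Otherwise, let $(r,b)$ and $(r',b')$ be the upper ends of $e$ and $e'$.

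- For horizontal edges, we have $(r',b'-1)\preceq(r,b)$. So either $r'<r$, or $r'=r$ and $b'\le b+1$. In the latter case parity gives $b'\le b$.
- For vertical edges, we have $(r'-1,b')\preceq(r,b)$. Parity gives $r'\le r$, and $r'=r$ implies $b'\le b$.

Since $e'\ne e$, the edge $e'$ has smaller rank. Its types are thus smaller, which proves $(*)$.

**Candidates.** Each candidate is either a *supplier* or a *demand*. For every state of every cell $p$, we build a gadget as follows.

Suppose the state shows the string $\alpha$ on an edge $e$ at $p$. For each $j\in[Q]$, create a supplier of type $T(e,j,\alpha_j)$ if $p$ is the lower end of $e$, and of type $T(e,j,1-\alpha_j)$ otherwise. Do this for all edges at $p$, and call the resulting suppliers $a_0,\dots,a_t$. Add suppliers $b_1,\dots,b_t$ of empty type, and arrange the gadget as
$$a_0,b_1,a_1,\dots,b_t,a_t.$$
Between any two consecutive suppliers, insert a demand of empty type, called a *guard*.

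The *block* of $p$ lists its gadgets one after another. It then lists one *edge demand* of each type $T(e,j,\beta)$, for every edge $e$ with upper end $p$.

Starting in the middle of the axis, place the blocks of the odd rows to the left and those of the even rows to the right. On both sides, the blocks move outwards in increasing $\preceq$-order. For each cell $p$, the blocks of all cells $p'\preceq p$ then form an interval.

**Regular voters.** For each candidate $c$, add one voter who approves the following interval $J(c)$.

- For a supplier, $J(c)=\{c\}$.
- For a guard, $J(c)$ consists of $c$ and its two neighbors.
- For an edge demand in the block of $p$, $J(c)$ is the union of the blocks of all $p'\preceq p$.

We have $c\in J(c)$, and $c\in J(c')$ implies $J(c)\subseteq J(c')$. Hence $B(c)\subseteq B(w)$ exactly when $w\in J(c)$.

Let $k$ be $g^2$ plus the sum of the numbers $t$ over all gadgets, and apply Observation 3. The regular voters, including the added ones, form a CI profile. The instance has size $2^{O(Q)}g^{O(1)}=2^{o(\nu)}$ and can be built in that time.

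**Correctness.** A supplier is covered only by itself. Thus a committee has $s(W)$ at least $k$ plus the number of demands exactly when it consists of $k$ suppliers that cover all demands.

Given a consistent selection of states, elect all $a_i$ in the selected gadgets and all $b_i$ in the others. These $k$ suppliers cover all demands.

Conversely, suppose that $k$ suppliers cover all demands. The guards force at least $t$ members in each gadget. Call a gadget *open* if some $a_i$ is elected. An open gadget has at least $t+1$ members, because its other suppliers split into $t$ consecutive pairs. So at most $g^2$ gadgets are open.

By $(*)$, an edge demand of $e$ can only be covered by a supplier of the same type at an end of $e$. As all strings end in $0$, only the lower end supplies $T(e,Q,0)$, and only the upper end supplies $T(e,Q,1)$. Every cell therefore has an open gadget, and hence exactly one.

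Let the open states at the lower and upper ends of $e$ show $\alpha$ and $\alpha'$. Covering both $T(e,j,0)$ and $T(e,j,1)$ requires $\{\alpha_j,1-\alpha'_j\}=\{0,1\}$. Thus $\alpha=\alpha'$, and the formula is satisfiable.

An algorithm with the stated running time would therefore solve 3-SAT in time $2^{o(\nu)}$. ∎

### A.2 The algorithm

**Theorem 5.** *SJR maximization with a given voter-deletion set of size $d$ for CI can be solved in time $2^{O(2^d/d^{1/4})}\,\mathrm{poly}(n,m)$.*

We use two known results. A *down-set* is a family of subsets of $D$ that is closed under taking subsets.

- The number $\Delta$ of down-sets is at most $3^{\binom d{\lfloor d/2\rfloor}}=2^{O(2^d/\sqrt d)}$ (Hansel 1966).
- A planar graph with a rooted spanning tree has a tree decomposition in which every bag is the union of at most three tree paths to the root (Robertson and Seymour 1984; see also Eppstein 1999). The bags correspond to the faces of a triangulation.

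**Sites.** Group candidates with equal bases into *sites*. Order the sites by the CI positions of one representative each. Let $I(x)$ be the set of sites whose base contains the base of $x$. It is an intersection of ballots, and hence an interval. At the left end, add a site $o$ without candidates, and let $I(o)$ be the set of all sites. Then
$$x\in I(x),\qquad\text{and}\qquad y\in I(x)\setminus\{x\}\ \Longrightarrow\ I(y)\subseteq I(x)\setminus\{x\}.$$

For $W\subseteq C$ and a set $X$ of sites, let $W_X$ be the members of $W$ at sites in $X$. Let $F_W(X)$ be the down-set generated by their types; it is empty if $W_X$ is empty. A candidate $c$ at site $x$ is covered by $W$ exactly when $T(c)\in F_W(I(x))$.

Call $x$ an *ancestor* of $y$ if $y\in I(x)\setminus\{x\}$. The *parents* $\lambda(y)$ and $\rho(y)$ are the nearest ancestors of $y$ to its left and to its right, if they exist. Let $G$ be the graph that joins each site to its parents. A set $X$ of sites is *closed* if $I(x)\subseteq X$ for all $x\in X$.

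**Lemma 10.**

1. *The left ancestors of a site have nested intervals, and so do its right ancestors.*
2. *If $y\in I(x)$, then a sequence of parent steps leads from $y$ to $x$ inside $I(x)$.*
3. *Let $X$ be an interval of sites that is closed. Add to $G[X]$ a vertex $\top$, adjacent to every site that lacks a left parent or a right parent in $X$. The resulting graph is planar.*

*Proof.* If $x'<x<y$ and $y\in I(x')$, then $x\in I(x')$. This and its mirror image give (1).

For (2), suppose that $x<y$. Then $x\le\lambda(y)<y$, so $\lambda(y)\in I(x)$, and we repeat. The other case is symmetric.

For (3), let $R(x)=I(x)\cap[x,\infty)$ and $L(x)=I(x)\cap(-\infty,x]$. Any two of the sets $R(x)$ are disjoint or strictly nested, and likewise for the sets $L(x)$. Put the sites of $X$ on a horizontal line. Draw $x$ as a horizontal roof spanning $R(x)$ at height $|R(x)|$, a horizontal floor spanning $L(x)$ at depth $|L(x)|$, and a vertical segment through $x$ joining the two. These shapes are pairwise disjoint. Surround them by a rectangle, which represents $\top$.

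Extend each vertical segment in both directions until it touches another shape. Upwards, the segment of $x$ reaches the roof of $\lambda(x)$, or the rectangle if $x$ has no left parent in $X$. Downwards, the same holds for $\rho(x)$. Contracting every shape to a point gives a plane drawing. ∎

**Modules.** The *module* $M(x)$ is the component of $x$ in the graph obtained from $G$ by deleting the ancestors of $x$. Write $\pi(x)=\rho(\lambda(x))$ when this exists.

**Lemma 11.**

1. *$M(x)$ is closed and is an interval.*
2. *If $z\notin M(x)$ and $I(z)$ meets $M(x)$, then $z$ is an ancestor of $x$.*
3. *If $M(x)$ meets $M(y)$ and $|M(y)|\ge|M(x)|$, then $x\in M(y)$.*
4. *If $\pi(x)$ exists, it is a right ancestor of $x$, and $M(x)\subseteq I(\pi(x))\setminus\{\pi(x)\}$.*
5. *If $\pi^2(x)$ exists and lies in $M(y)$, then $M(x)\subsetneq M(y)$. Moreover, $M(x)$ is either contained in $I(y)$ or disjoint from it.*

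*Proof.* Every neighbor of $M(x)$ outside $M(x)$ is an ancestor of $x$.

(1) If $y\in M(x)$, then $I(y)$ contains no ancestor of $x$. It is connected by Lemma 10(2), so it lies in $M(x)$. Thus $M(x)$ is the union of the intervals of its sites. Adjacent sites have nested intervals, so this union is an interval.

(2) A parent path from $M(x)$ to $z$ inside $I(z)$ leaves $M(x)$ at an ancestor of $x$. Hence $x\in I(z)$.

(3) If $M(y)\subseteq M(x)$, the two are equal. Otherwise the connected set $M(y)$ contains an outside neighbor of $M(x)$, which is an ancestor of $x$. As $M(y)$ is closed, it contains $x$.

(4) The site $\pi(x)$ is an ancestor of $x$ to the right of $\lambda(x)$, so it is to the right of $x$. The interval $M(x)$ lies strictly between $\lambda(x)$ and $\pi(x)$. Both of these belong to $I(\pi(x))$.

(5) Put $b=\pi(x)$ and $a=\lambda(b)$. Both lie in $I(\pi^2(x))\subseteq M(y)$. By (4),
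$$M(x)\subseteq I(b)\setminus\{b\}\subsetneq M(y).$$
Since $a<b$ and $a\notin I(b)\supseteq[x,b]$, the site $a$ is a left ancestor of $x$. Also $I(a)\supseteq I(b)$.

Neither $a$ nor $b$ is an ancestor of $y$, because both lie in $M(y)$. In particular, $y\notin M(x)$. If $I(y)$ meets $M(x)$, then $y$ is an ancestor of $x$ by (2). By Lemma 10(1), $I(y)$ then contains $I(a)$ or $I(b)$, and hence $M(x)$. ∎

**Borders.** Put $g=\lceil d^{1/4}\rceil$ and $H=2g+2$. A site $x$ is *light* for $W$ if
$$|F_W(M(x))\setminus F_W(I(x))|\le2^d/g.$$
This depends only on $W_{M(x)}$.

The following notions are relative to a fixed site $x_0$, with $M_0=M(x_0)$. Take the planar graph of Lemma 10(3) for $X=M_0$. Direct its edges from sites to their parents and to $\top$, and fix a tree of shortest directed paths to $\top$. Let $P(y)$ be the set of sites on the tree path from $y$. Call $y$ *deep* if $|P(y)|>H$. Call $x$ *eligible* if $\pi^2(x)$ exists and lies in $M_0$.

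A *border* $S$ consists of:

- a set $Z$ that is the union of at most three paths $P(y)$ with $y$ not deep;
- eligible sites $x_1,\dots,x_t$, with $0\le t\le3$, whose modules are disjoint from each other and from $Z$.

Write $[S]=Z\cup M(x_1)\cup\dots\cup M(x_t)$. There are polynomially many borders, including the empty one.

The *signature* of $U\subseteq C$ is $(F_U(M_0),F_U(I(x_0)))$. For $X\subseteq M_0$, a *replacement for $W$ on $X$* is a set $U$ of candidates at sites in $X$ that has the same signature as $W_X$ and satisfies
$$|U|\le|W_X|,\qquad s((W\setminus W_X)\cup U)\ge s(W).$$
Substituting $U$ for $W_X$ preserves the lightness of $x_0$. A sequence of replacements on subsets of $X$ amounts to a replacement on $X$.

**Lemma 12 (Pruning).** *There is a number $K=2^{O(2^d/d^{1/4})}$ with the following property. Let $S$ be a border, let $X$ be a union of components of $G[M_0]-[S]$, and let $\mathcal A$ be a list of sets of candidates at sites in $X$. In time polynomial in $|\mathcal A|$, $K$, $n$ and $m$, one can compute a sublist of size at most $(m+1)K$. The sublist contains a replacement for $W$ on $X$ whenever $W_X\in\mathcal A$ and $x_0,\dots,x_t$ are light for $W$.*

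*Proof.* Fix such a $W$. Write $W^{\rm in}=W_X$, $W^{\rm out}=W\setminus W_X$ and $Z^+=Z\cup\{x_0,\dots,x_t\}$. We define a set $Y$ of candidates with the following property.

> $(**)$ Every candidate in $Y$ that is covered by $W$ is covered by $W^{\rm in}$. Every candidate outside $Y$ that is covered by $W$ is covered by $W^{\rm out}$.

For a candidate $c$ of type $T$ at site $x$, use the first rule that applies.

1. Suppose that $x$ is an ancestor of some $x_i$, $0\le i\le t$, with $T\in F_W(M(x_i))\setminus F_W(I(x_i))$. Take the least such $i$. Let $\Gamma$ be the set of ancestors of $x_i$ on the same side as $x$. By Lemma 10(1), the sets
$$\{z\in\Gamma:T\in F_{W^{\rm in}}(I(z))\}\quad\text{and}\quad\{z\in\Gamma:T\in F_{W^{\rm out}}(I(z))\}$$
are nested. Put $c$ in $Y$ exactly when the first contains the second.
2. Suppose that $T\in F_W(I(z))$ for some $z\in Z^+\cap I(x)$. Take the leftmost such $z$. Put $c$ in $Y$ exactly when $T\in F_{W^{\rm in}}(I(z))$.
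3. Otherwise, put $c$ in $Y$ exactly when $x\in X$.

Rules 1 and 2 satisfy $(**)$ directly. Suppose that Rule 3 is used and that a member of $W$ at site $y$ covers $c$. It suffices to show that $x$ and $y$ are both in $X$ or both outside $X$.

If not, a parent path from $y$ to $x$ has an edge with exactly one end in $X$. Let $z$ be the other end. Then $y\in I(z)$ and $z\in I(x)$, and there are three cases.

- If $z\in Z$, then Rule 2 applies, a contradiction.
- If $z\in M(x_i)$ with $i\ge1$, then $y\in M(x_i)$. Hence $x\in X$, and so $x\notin M(x_i)$.
- If $z\notin M_0$, then $x\notin M_0$. Hence $y\in X\subseteq M_0$, and we put $i=0$.

In the last two cases, $T\in F_W(M(x_i))$, and $x$ is an ancestor of $x_i$ by Lemma 11(2). So Rule 1 applies, or Rule 2 applies through the site $x_i$. This contradiction proves $(**)$.

The set $Y$ has a short description. It is determined by the down-sets $F_W(I(z))$ and $F_{W^{\rm in}}(I(z))$ for $z\in Z^+$, the down-sets $F_W(M(x_i))$, and the outcomes of the comparisons in Rule 1. By lightness, there are at most $8\cdot2^d/g$ comparisons. As $|Z^+|\le3H+4$, the number of pairs of a description and a signature is at most
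$$K=\Delta^{6H+14}\cdot2^{8\cdot2^d/g}=2^{O(2^d/d^{1/4})}.$$

Enumerate these pairs, which requires no knowledge of $W$. For each pair and each cardinality, consider the members of $\mathcal A$ with that signature and cardinality. Keep one that covers the most cohesive candidates in the described set.

Let $U$ be the member kept for the description of $Y$ and for the signature and cardinality of $W_X$. Inside $Y$, it covers at least as many cohesive candidates as $W^{\rm in}$. By $(**)$, we get $s(U\cup W^{\rm out})\ge s(W)$. ∎

We also need a list for each single site $z$. Fix one candidate of each type present at $z$. Let $\mathcal E(z)$ list all sets of these candidates whose types are pairwise incomparable. This list has at most $\Delta$ members. It contains a replacement for any $W$ on $\{z\}$, obtained from the maximal types in $W_{\{z\}}$.

To *combine* lists means to form all unions of one member from each list.

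---

**Algorithm 1**

Process the sites $x_0$ by increasing $|M(x_0)|$. For each $x_0$, do the following.

1. Process all pairs $(S,X)$ by increasing $|X|$, where $S$ is a border and $X$ is a component of $G[M_0]-[S]$.
   - Consider every border $S'$ such that $[S']$ meets $X$ and $X$ is a disjoint union of components $X_1,\dots,X_p$ of $G[M_0]-[S']$, modules of $S'$, and sites on the paths of $S'$.
   - For each such $S'$, start with the list $\{\emptyset\}$. For $j=1,\dots,p$, combine it with $\mathcal L(S',X_j)$, and prune with respect to $S'$ and $X_1\cup\dots\cup X_j$.
   - Combine the result with $\mathcal L(x)$ for each module $M(x)$ of $S'$ in $X$, and with $\mathcal E(z)$ for each path site $z$ of $S'$ in $X$.
   - Collect the results for all $S'$, and prune with respect to $S$ and $X$. Call the outcome $\mathcal L(S,X)$.
2. Set $\mathcal L(x_0)=\mathcal L(\emptyset,M_0)$.

Return a set of size at most $k$ in $\mathcal L(o)$ that maximizes $s$, filled up to size $k$.

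---

Every list is available when it is needed. The $X_j$ are smaller than $X$, and modules of eligible sites are smaller than $M_0$ by Lemma 11(5).

**Lemma 13.** *If $x_0$ is light for $W$, then $\mathcal L(x_0)$ contains a replacement for $W$ on $M_0$.*

*Proof.* We use induction on $|M_0|$.

**Choosing modules.** Let $y$ be deep. Any $H$ parent steps from $y$ exist and stay in $M_0$. Hence $y,\pi(y),\dots,\pi^{g-1}(y)$ are eligible. For $x=\pi^i(y)$, Lemma 11(4) gives
$$F_W(M(x))\setminus F_W(I(x))\subseteq F_W(I(\pi^{i+1}(y)))\setminus F_W(I(\pi^i(y))).$$
For $0\le i<g$, the families on the right are pairwise disjoint. So one of these $g$ sites is light.

Go through the eligible light sites by decreasing module size. *Choose* a site if its module is disjoint from those of the sites chosen so far. By Lemma 11(3), every eligible light site lies in a chosen module. Since modules are closed, so does every deep site.

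Call the sites of $M_0$ outside the chosen modules *free*. They are not deep, and their ancestors in $M_0$ are free. For each chosen $x$, the parent $\lambda(x)$ lies in $M_0$. It is free, because the chosen modules are closed and disjoint.

**A tree decomposition.** Contract each chosen module in the planar graph for $M_0$. The tree edges leaving free sites, together with an edge from each chosen $M(x)$ to $\lambda(x)$, form a spanning tree rooted at $\top$. The contracted modules are leaves of this tree.

Take a tree decomposition whose bags are unions of at most three root paths, and delete $\top$. Every bag is then a border. Call a border *good* if it is empty or arises from a bag by omitting zero or more modules. For a good border $S$, the components of $G[M_0]-[S]$ correspond to those in the contracted graph, because modules are connected.

We prove the following claim by a second induction, on $|X|$. The lemma is the case $S=\emptyset$, $X=M_0$ and $W'=W$.

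> Let $S$ be good, and let $X$ be a component of $G[M_0]-[S]$. Suppose that $x_0$, and all chosen sites whose modules lie in $X\cup[S]$, are light for $W'\subseteq C$. Then $\mathcal L(S,X)$ contains a replacement for $W'$ on $X$.

The bags that meet $X$ form a subtree. Fix a bag containing $S$, and take the bag of this subtree nearest to it. Each neighbor of $X$ lies both in $S$ and in a bag that meets $X$, so it lies in this nearest bag. Omit from that bag the modules outside $X\cup[S]$, and call the result $S'$.

The good border $S'$ meets $X$ and contains all its neighbors. It is therefore considered by the algorithm. Let $X_1,\dots,X_p$ be the corresponding components.

We now modify $W'$ by following the algorithm. For $j=1,\dots,p$, first replace on $X_j$, using the second induction hypothesis. Then replace on $X_1\cup\dots\cup X_j$, using Lemma 12. The required sites are light at each step: replacements preserve the lightness of $x_0$, and the steps for smaller $j$ do not touch $X_j\cup[S']$.

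Next, replace on each module $M(x)$ of $S'$ inside $X$. Its site is still light, so the first induction hypothesis provides a member of $\mathcal L(x)$. This member preserves the down-set $F_{W'}(M(x))$. By Lemma 11(5), it therefore also preserves the signature relative to $x_0$. Then replace on each path site $z$ of $S'$ inside $X$, using $\mathcal E(z)$.

The part of the modified set that lies in $X$ is now in the list collected for $(S,X)$. The modules of $S$ have not been touched. A last application of Lemma 12 proves the claim. ∎

*Proof of Theorem 5.* Both $M(o)$ and $I(o)$ consist of all sites, so $o$ is light for every $W$. Applying Lemma 13 to an optimal committee shows that Algorithm 1 is correct.

There are polynomially many tuples $(x_0,S,X,S')$. Between two prunings, the algorithm combines at most four lists of size $(m+1)K$ and at most $3H$ lists of size $\Delta$. The total running time is thus $K^{O(1)}\,\mathrm{poly}(n,m)$. ∎

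## B Supplementary material to Section 4

Let $d$ be sufficiently large, put $a=\lfloor d/4\rfloor$, and fix $T^*\subseteq D$ with $|T^*|=a$. Define
$$\mathcal R=\{T\subseteq D:\ a<|T|\le3d/4,\ T^*\not\subseteq T\},\qquad q=|\mathcal R|.$$
Put $\eta=4/3^{3/4}$, so that $2^{3/4}<\eta<1.76$. By the entropy bound, at most $\eta^d$ subsets of $D$ have size at most $d/4$. The same holds for size at least $3d/4$. Hence, for large $d$,
$$q\ge2^d-2\eta^d-2^{d-a}>2^d-1.76^d.\tag{2}$$

Each $T\in\mathcal R$ omits some deviating voter. So at least $\binom{d-1}{a-1}-1$ sets of size $a$ differ from $T^*$ and are not contained in $T$. This number is at least $\eta^d/d^{O(1)}$, which exceeds $2^{3d/4}$ for large $d$. We may therefore fix an injection $\sigma_T$ from $\{S\in\mathcal R:S\subsetneq T\}$ to these sets.

A *clause system* has one variable for each $T\in\mathcal R$, with values in $[V]$, and $\mu\ge1$ clauses. A clause specifies sets $E_T\subseteq[V]$, not all empty. It is satisfied if some variable $T$ takes a value in $E_T$.

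**Lemma 14.** *Satisfiability of a clause system reduces to the decision version of SJR maximization with a voter-deletion set of size $d$ for VI. The instance has $n+m=O(q^3\mu V)$ and can be built in time $V^2\,\mathrm{poly}(q,\mu,\log V)$.*

*Proof.* We again use suppliers and demands.

**Suppliers.** The suppliers are arranged in a sequence of *zones*. Each zone belongs to one variable and consists of $V$ suppliers, with values $1,\dots,V$ in this order. In an *ordinary* zone, all suppliers have the same type.

Begin with an ordinary zone of type $T$ for each variable $T$, in order of non-increasing $|T|$. Then append one *round* for each clause. A round performs the following steps for every $T\in\mathcal R$ in turn.

1. For each variable $S\subsetneq T$, in order of non-decreasing size, append two zones for $S$, of types $S$ and $\sigma_T(S)$.
2. Append three zones for $T$. The first and third have type $T$. The second is a *test zone*, where value $v$ has type $T^*$ if $v\in E_T$ and type $\emptyset$ otherwise.
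3. For each variable $S\subsetneq T$, in order of non-increasing size, append two zones for $S$, of types $\sigma_T(S)$ and $S$.

We claim that a newly appended type never contains the type of the latest zone of another variable. For the initial zones, this follows from their order.

A new type of size at most $a$ contains no member of $\mathcal R$. It also contains no set $\sigma_T(S)$ used by another variable, because these sets have size $a$, are distinct, and differ from $T^*$.

Any other new type is some $S\in\mathcal R$ with $S\subseteq T$. It contains no set in the image of $\sigma_T$. By the orders in Steps 1 and 3, every variable $S'\subsetneq S$ has latest type $\sigma_T(S')$ at that moment. This proves the claim.

Consequently, two successive zones of the same variable are of one of two kinds. Either they are adjacent, or they are ordinary zones of the same type $\tau$ and no supplier between them has a type containing $\tau$.

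**Demands.** A demand has a type and a *window*, which is an interval of suppliers. We arrange below that a supplier covers a demand exactly when it lies in the window and its type contains the type of the demand. There are four kinds of demands.

- *Zone demands.* Each zone is the window of $qV$ demands of empty type.
- *Link demands.* For two successive zones of a variable and each $v\in[V-1]$, there are two identical demands. Their window runs from value $v+1$ of the earlier zone to value $v$ of the later zone. Their type is $\emptyset$ if the zones are adjacent, and $\tau$ otherwise.
- *End demands.* For each variable and each $v\in[V]$, there are two demands of empty type. One has as its window the values $1,\dots,v$ of the variable's first zone. The other has the values $v,\dots,V$ of its last zone.
- *Clause demands.* Each round is the window of one demand of type $T^*$.

Let $k=O(q^2\mu)$ be the number of zones. We show that $k$ suppliers can leave at most $q(V-1)$ demands uncovered exactly when the clause system is satisfiable.

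The zone demands force such a set to have exactly one member in each zone. Let $v_1,\dots,v_p$ be the values selected in the zones of one variable. A link demand with index $v$ between its $i$-th and $(i+1)$-st zones is uncovered exactly when $v_i\le v<v_{i+1}$. The number of uncovered link and end demands of this variable is therefore
$$(v_1-1)+(V-v_p)+2\sum_{i<p}\max\{0,v_{i+1}-v_i\}=V-1+\sum_{i<p}|v_{i+1}-v_i|.$$

So the bound is met exactly when every variable keeps a single value and all clause demands are covered. The only types containing $T^*$ are those of satisfying values in test zones. Thus a clause demand is covered exactly when its clause is satisfied.

**Regular voters.** Number the suppliers $1,\dots,L$, and take regular voters $1,\dots,4L$. Supplier $u$ has base $[2u,\,2u+2L]$. A demand with window $[u',u'']$ has base $[2u''+1,\,2u'-1+2L]$. This base lies in that of supplier $u$ exactly when $u'\le u\le u''$, as required.

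All bases contain voter $2L+1$. We place the voters from Observation 3 next to her, which preserves VI.

The bases of suppliers are distinct, have equal length, and are longer than those of demands. So a supplier is covered only by itself. Every demand is covered by some supplier, and covering is transitive. Hence some optimal committee consists of suppliers only. Its value is $k$ plus the number of demands it covers.

Finally, there are $O(kqV)$ candidates and $O(kV+d)$ voters, which gives the stated bounds. ∎

**Theorem 6.** *With a given voter-deletion set of size $d$ for VI, (1) the decision version of SJR maximization is W[2]-hard with respect to $d$, and (2) under SETH, for every sufficiently large fixed $d$, the problem cannot be solved in time $O((n+m)^{2^d-1.76^d})$.*

*Proof.* (1) We reduce from Hitting Set with universe $[V]$, which is W[2]-hard with respect to the solution size $\ell$. Choose a sufficiently large $d=O(1+\log\ell)$ with $q\ge\ell$, and fix $\ell$ of the variables. For each set $E$ to be hit, form a clause with $E_T=E$ for these variables and $E_T=\emptyset$ for the others. Then apply Lemma 14.

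(2) Take a CNF formula with $\nu$ variables and any fixed clause width. It has polynomially many clauses. Split its variables into $q$ groups of size at most $\lceil\nu/q\rceil$. Let the values in $[V]$, where $V=2^{\lceil\nu/q\rceil}$, encode the assignments to a group. For each clause, let $E_T$ consist of the assignments to group $T$ that satisfy it.

Lemma 14 gives an instance with $n+m=2^{\nu/q}\,\mathrm{poly}(\nu)$. By (2), the number $\theta=(2^d-1.76^d)/q$ is less than $1$. An algorithm with the stated running time would decide the formula in time $2^{\theta\nu}\,\mathrm{poly}(\nu)$. Since $\theta$ does not depend on the clause width, this contradicts SETH. ∎

**Proposition 7.** *SJR maximization with a given voter-deletion set of size $d$ for VI can be solved in time $(m+1)^{2^d}2^{O(d)}\,\mathrm{poly}(n,m)$.*

*Proof.* Merge candidates with equal supporter sets, recording their multiplicities. Sort the candidates by the left endpoints of their bases, with empty bases last, and break ties by decreasing $|N_c|$. A candidate can then be covered only by itself or by an earlier candidate.

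Scan the candidates in this order, deciding whether to elect each one. The state records the number of candidates elected so far. For each type, it also records an elected candidate of that type whose base reaches furthest to the right, if there is one. Here an empty base has right endpoint $-\infty$.

If any candidate elected so far covers the current candidate, then so does the recorded candidate of the same type. Hence the state after each decision determines whether the current candidate is covered. It suffices to keep the best value for each of the at most $(k+1)(m+1)^{2^d}$ states. ∎

## C Supplementary material to Section 5

**Proposition 8.** *Under SETH, for no $\varepsilon\in(0,1)$ can SJR maximization be solved in time $(2-\varepsilon)^d\,\mathrm{poly}(n,m)$, given $d$ candidates whose deletion leaves a CI profile.*

*Proof.* Under SETH, Hitting Set on a universe of size $d$ has no algorithm with running time $(2-\varepsilon)^d$ times a polynomial (Cygan et al. 2016). Let $\mathcal F$ be the family to be hit, and let $k$ be the solution size. We may assume that $2\le k\le d$.

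Create one candidate for each element and one for each set. For each element, add a voter who approves only its candidate. For each set, add a voter who approves its candidate and those of its elements. Apply Observation 3.

After deleting the $d$ element candidates, every ballot is empty, a singleton, or the set of all candidates. The remaining profile is thus CI.

An element candidate is covered only by itself. A set candidate is covered by itself and by its elements. Hence the value $k+|\mathcal F|$ is attainable exactly when there is a hitting set of size $k$. ∎

**Proposition 9.** *SSJR maximization with a given voter-deletion set of size $d$ for CI can be solved in time $3^d\,\mathrm{poly}(n,m)$.*

*Proof.* For each $D'\subseteq D$, consider the committees that represent all voters in $D'$. Among them, maximize the number of cohesive candidates $c$ with $T(c)\subseteq D'$ whose regular supporters are all represented. This number never exceeds the SSJR objective of the committee. It equals that objective when $D'$ is the set of deviating voters whom the committee represents. So the best result over all $D'$ is optimal.

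For fixed $D'$, we extend the dynamic program of Chingoma et al. (2026). The committee members split the axis into gaps, including one at each end. A regular voter is unrepresented exactly when her ballot lies within a gap, and then all candidates she approves lie in that gap. The number of counted candidates that are lost is therefore a sum over the gaps. Each term depends only on the ends of its gap.

Choose the members from left to right. Record the last member, the number of members, and the subset of $D'$ represented so far. This takes time $2^{|D'|}\,\mathrm{poly}(n,m)$, and $\sum_{D'\subseteq D}2^{|D'|}=3^d$. ∎
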